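\documentclass[11pt]{article}
\usepackage{a4,parskip,amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\op}{{\rm op}}
\newcommand{\sg}{{\rm sg}}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}

\centerline{\bf Generic chaining and the $\ell_1$-penalty with many linear predictors}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract} We consider $\ell_1$-penalized M-estimation of $p$ parameters from $n$ observations, when the loss is a Lipschitz function of $r$ linear predictors. Van de Geer's multivariate contraction theorem gives a tuning parameter of order $2^r\sqrt{\log p/n}$, and Maurer's inequality lowers $2^r$ to $\sqrt r$. We show that $\sqrt r$ can be replaced by $\log(er)$ whenever the design is a linear image of a random vector with Gaussian concentration. This includes every Gaussian design. If the design is itself centered and concentrated, the factor is a universal constant. The price is an additive term that involves neither $p$ nor the $\ell_1$-norm. The loss need not be convex or smooth, and the predictors may share their covariables. For arbitrary designs, we show that the exact order of the symmetrized process on the unit $\ell_1$-ball is $\min\{1,\sqrt{r\log(2p/r)/n}\}$.

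\section{Introduction}\label{intro}

Consider independent observations $X_1,\ldots,X_n$, a loss function $\rho_\theta$ indexed by $\theta\in\Theta\subset\R^p$, and the estimator
$$\hat\theta:=\arg\min_{\theta\in\Theta}\big\{P_n\rho_\theta+\lambda\|\theta\|_1\big\},\qquad P_n\rho_\theta:=\frac1n\sum_{i=1}^n\rho_\theta(X_i).$$
Write $P\rho_\theta:=\EE P_n\rho_\theta$. Oracle inequalities for $\hat\theta$ ask that the penalty dominate the process
$$Y(\theta,\theta^*):=(P_n-P)(\rho_\theta-\rho_{\theta^*})$$
on the balls $\Theta_M(\theta^*):=\{\theta\in\Theta:\|\theta-\theta^*\|_1\le M\}$ around a fixed $\theta^*\in\Theta$. For the Lasso this leads to $\lambda\asymp\sqrt{\log p/n}$. Our question is how much larger $\lambda$ has to be when the loss depends on $r$ linear predictors instead of one.

Split the parameter into blocks $\theta_k\in\R^{p_k}$, with $p_1+\cdots+p_r=p$. The following is Condition 4.1 of \cite{vdG}, except that we do not restrict the sign of the $\psi_{j,k}$.

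\begin{condition}\label{glm} (Extended GLM condition) There are functions $\psi_{j,k}$ and constants $c_{i,\theta}$ such that $\rho^c_\theta(x,i):=\rho_\theta(x)-c_{i,\theta}$ satisfies, for all $x$, $i$ and $\theta,\tilde\theta\in\Theta$,
$$|\rho^c_\theta(x,i)-\rho^c_{\tilde\theta}(x,i)|\le\sum_{k=1}^r\Big|\sum_{j=1}^{p_k}(\theta_{j,k}-\tilde\theta_{j,k})\psi_{j,k}(x,i)\Big|.$$
\end{condition}

An example is the logistic mixed model, with responses $y\in\{-1,1\}^r$, covariables $z$ and an arbitrary law $\nu$ for the random effects:
$$\rho_\theta(y,z)=-\log\int\prod_{k=1}^r\big(1+\exp[-y_k(\theta_k^Tz+b_k)]\big)^{-1}d\nu(b).$$
The derivative with respect to each predictor $\theta_k^Tz$ is at most one in absolute value. The gradient with respect to all $r$ predictors can have length of order $\sqrt r$.

Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent random signs, independent of ${\bf X}:=(X_1,\ldots,X_n)$, and put
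$$Y^\varepsilon(\theta,\theta^*):=\frac1n\sum_{i=1}^n\varepsilon_i(\rho^c_\theta-\rho^c_{\theta^*})(X_i,i),\qquad K_n^2:=\max_{j,k}\frac1n\sum_{i=1}^n\psi_{j,k}^2(X_i,i).$$
Theorems 4.1 and 4.2 of \cite{vdG} give
\begin{equation}\label{known}
\EE\Big(\sup_{\theta\in\Theta_M(\theta^*)}|Y^\varepsilon(\theta,\theta^*)|\ \Big|\ {\bf X}\Big)\le C_r\,K_nM\sqrt{\frac{\log(2p)}n}
\end{equation}
with $C_r\asymp2^r$. A comparison inequality with an exponential constant is also in \cite{Chi}. The vector contraction inequality of \cite{Maurer} (see also \cite{Cortes}) gives $C_r\asymp\sqrt r$. So does van de Geer's own proof, if one inserts the Cauchy--Schwarz inequality. This is the best bound we know of under Condition \ref{glm}. For Frobenius balls and a worst-case distribution, \cite{SK} show that the square root resulting from Maurer's inequality is needed.

We first settle the worst case in (\ref{known}). The correct order is $K_nM\sqrt{r\log(2p/r)/n}$, capped at $K_nM$ (Theorem \ref{worst}). Any gain of a power of $r$ must therefore use some property of the design. We use the following one. Here and below, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

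\begin{condition}\label{design} (Concentrated design condition) One has $\psi_{j,k}(X_i,i)=\langle a_{j,k},\zeta_i\rangle$ for fixed vectors $a_{j,k}\in\R^d$, where $\zeta_i$ is a function of $X_i$. The $\zeta_i$ all have the law of a vector $\zeta$ such that $|\EE\zeta|\le1$ and
$$\EE\exp\big[s(F(\zeta)-\EE F(\zeta))\big]\le\exp[s^2/2]$$
for all $s\in\R$ and all $F:\R^d\to\R$ that are $1$-Lipschitz for the Euclidean norm.
\end{condition}

The dimension $d$ and the vectors $a_{j,k}$ are arbitrary. Taking $\zeta=(1,g)$ with $g$ standard Gaussian covers Gaussian designs with any mean and any covariance. After scaling, the inequality also holds for strongly log-concave laws, for laws with a logarithmic Sobolev inequality, and for their Lipschitz images (\cite{Ledoux}). No independence is required within or between the blocks. The rest of the observation $X_i$ may depend on $\zeta_i$ in any way.

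Under Condition \ref{design}, define
$$v_k(\theta):=\sum_{j=1}^{p_k}\theta_{j,k}a_{j,k},\qquad K:=\max_{j,k}|a_{j,k}|.$$
Let $\Lambda\le r$ be the smallest constant with $|\sum_kv_k(\theta)|^2\le\Lambda\sum_k|v_k(\theta)|^2$ for all $\theta\in\R^p$, and let
$$\kappa:=\min\{\sqrt\Lambda,\ \log(er)\}.$$
If the vector $(\psi_{j,k})$ is a constant multiple of $\zeta$, then $\Lambda=\kappa=1$. If all predictors use the same covariables, then $\Lambda=r$, but still $\kappa\le\log(er)$.

Our main result is a multivariate contraction theorem for arbitrary bounded parameter sets (Theorem \ref{contraction}). For $\ell_1$-balls it yields
\begin{equation}\label{new}
\EE\sup_{\substack{\theta\in\Theta_M(\theta^*)\\ \sum_k|v_k(\theta-\theta^*)|\le R}}|Y^\varepsilon(\theta,\theta^*)|\le C\kappa KM\sqrt{\frac{\log(2p)}n}+CR\sqrt{\frac{t_r}n}.
\end{equation}
Throughout, $C$ denotes a universal constant that may change from line to line. The number $t_r$ is bounded by a function of $r$ alone, and $t_r\le Cr^4\log^2(er)$ for Gaussian designs. The choice $R=KM$ gives the whole ball. In an oracle inequality the second term of (\ref{new}) is absorbed by the curvature of the risk. The tuning parameter is thus of order $\kappa\sqrt{\log p/n}$ in place of $\sqrt{r\log p/n}$.

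The proof views $\theta$ as the matrix with rows $v_k(\theta)$, and chains in the operator norm from $\ell_2$ to $\ell_1$. It has two parts. First, a ball in this norm can be cut into a dimension-free number of pieces, on each of which the losses are close, with no factor $\sqrt r$. Second, chaining in this norm costs at most $\log(er)$ times the total cost of chaining the rows separately, up to an additive term.

Several ideas come from elsewhere. Passing to a large, well-spread piece of a measure is in the spirit of \cite{Austin} and \cite{Eldan}. That the law of a projection hardly depends on the projecting vector is the phenomenon of \cite{Sudakov} and \cite{DF}. Lemma \ref{barrier} is a weighted column selection result, proved by the barrier method of \cite{BSS} and \cite{SS}. As in \cite{vdG}, the chains for convex hulls come from the majorizing measure theorem.

\subsection{Organization of the paper}

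Section \ref{oracle.section} states the oracle inequality that follows from (\ref{new}). Section \ref{tools} collects the known inequalities we use. Section \ref{bounds} contains the bounds for the process, first for arbitrary and then for concentrated designs. Section \ref{geometry} treats chaining in the operator norm, and Section \ref{conclusion} lists what remains open. The two remaining proofs are in Section \ref{proofs}.

\section{The oracle inequality}\label{oracle.section}

For an $r\times d$ matrix $V$ with rows $v_k$, let
$$\|V\|_\op:=\max_{|z|\le1}\|Vz\|_1=\max_{\sigma\in\{-1,1\}^r}\Big|\sum_k\sigma_kv_k\Big|.$$
Then $|V|\le\|V\|_\op\le\sum_k|v_k|\le\sqrt r\,|V|$. The Wasserstein distance between two laws on $\R^r$ is the largest difference between their integrals of a function that is $1$-Lipschitz for $\|\cdot\|_1$.

\begin{definition}\label{tr} (Entropy of the marginals) Let $h_r$ be the logarithm of the smallest number of sets of Wasserstein diameter at most one that cover the laws of $V\zeta$, $\|V\|_\op\le1$. Put
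$$t_r:=r^4\log^2(er)+rh_r.$$
\end{definition}

Bounds for $h_r$ are given in Lemma \ref{marginals}.

Let $\theta^0\in\Theta$ minimize $P\rho_\theta$, let $S_0$ be its support, and write
$${\cal E}(\theta):=P(\rho_\theta-\rho_{\theta^0}),\qquad\tau(\theta):=\Big(\sum_k|v_k(\theta)|^2\Big)^{1/2}.$$

\begin{condition}\label{margin} (Margin condition) For a non-negative convex function $G$ with $G(0)=0$, one has ${\cal E}(\theta)\ge G(\tau(\theta-\theta^0))$ for all $\theta\in\Theta$.
\end{condition}

We denote the convex conjugate of $G$ by $H(y):=\sup_{x\ge0}\{xy-G(x)\}$.

\begin{definition} (Effective sparsity) The effective sparsity is $\Gamma^2$, where $\Gamma$ is the smallest constant such that $\|\theta_{S_0}\|_1\le\Gamma\tau(\theta)$ whenever $\|\theta_{S_0^c}\|_1\le4\|\theta_{S_0}\|_1$.
\end{definition}

\begin{theorem}\label{oracle} Assume Conditions \ref{glm}, \ref{design} and \ref{margin}, that $\Gamma<\infty$, and that $\Theta=\Theta_{\bar M}(\theta^0)$ for some finite $\bar M$. For $u>0$ and a suitable universal constant $C_0$, put
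$$\lambda_0:=C_0\kappa K\sqrt{\frac{\log(2p)}n},\qquad\delta:=C_0\sqrt{\frac{r(t_r+u)}n}.$$
Let $J\ge0$ be an integer with $2^J\lambda_0^2\ge(\lambda_0+K\delta)\bar M$. If $\lambda\ge2\lambda_0$, then with probability at least $1-2(J+1)e^{-u}$,
$${\cal E}(\hat\theta)+\lambda\|\hat\theta-\theta^0\|_1\le H(4\lambda\Gamma+10\delta)+10\lambda_0^2.$$
\end{theorem}

The proof is in Section \ref{proofs}.

\begin{remark} Suppose that $G(x)\asymp x^2$, $K\asymp1$ and $\Gamma^2\asymp s_0:=\#S_0\ge1$, and take $\lambda=2\lambda_0$. The bound is then of order
$$\frac{\kappa^2s_0\log p}n+\frac{r(t_r+u)}n.$$
Inequality (\ref{known}) with $C_r\asymp\sqrt r$ leads to $rs_0\log p/n$. Once $s_0\log p\ge r(t_r+u)$, we gain a factor of order $r/\kappa^2$. For bounded $\Lambda$, the resulting rate is that of the Lasso in the linear model.
\end{remark}

\section{Contraction, deviation inequalities and chaining}\label{tools}

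\subsection{Two reductions}\label{reductions}

By Condition \ref{glm} our processes are continuous in $\theta$. It is therefore enough to bound their maxima over finite sets $T\subset\Theta$ that contain $\theta^*$. Let $y_\theta(x,i)\in\R^r$ have entries $\sum_j(\theta_{j,k}-\theta^*_{j,k})\psi_{j,k}(x,i)$, and put
$$\phi_i(x;y):=\min_{\theta\in T}\big\{(\rho^c_\theta-\rho^c_{\theta^*})(x,i)+\|y-y_\theta(x,i)\|_1\big\}.$$
This function is $1$-Lipschitz in $y$ for $\|\cdot\|_1$. For $\theta\in T$ it equals $(\rho^c_\theta-\rho^c_{\theta^*})(x,i)$ at $y=y_\theta(x,i)$.

Call $\alpha\in\{1/r,2/r,\ldots\}^r$ a {\it profile} if $\sum_k\alpha_k\le2$. There are $\binom{2r}r\le4^r$ profiles. By rounding upwards, one sees that $\Theta_M(\theta^*)$ is covered by the sets
$$T_\alpha:=\{\theta\in\Theta_M(\theta^*):\ \|\theta_k-\theta_k^*\|_1\le\alpha_kM\mbox{ for all }k\}.$$

\subsection{Contraction and deviation}

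Let $\varphi_i:\R^r\to\R$ be $L$-Lipschitz for the Euclidean norm, let $y_i(\theta)\in\R^r$, and let the $\varepsilon_{i,k}$ be independent random signs. Corollary 4 of \cite{Maurer} states that
\begin{equation}\label{maurer}
\EE\max_{\theta\in T}\sum_i\varepsilon_i\varphi_i(y_i(\theta))\le\sqrt2L\,\EE\max_{\theta\in T}\sum_{i,k}\varepsilon_{i,k}y_{i,k}(\theta).
\end{equation}
If $Z$ is the maximum of $\sum_i\varepsilon_if_i$ over finitely many vectors $f$ with $|f|\le b$, then for $x>0$ (\cite{BLM}, Theorem 6.10)
\begin{equation}\label{deviation}
\PP(Z>\EE Z+x)\le\exp[-x^2/(8b^2)].
\end{equation}

\subsection{Generic chaining}

Let ${\cal V}$ be a finite subset of a normed space. Define
$$\gamma_2({\cal V},\|\cdot\|):=\inf\max_{v\in{\cal V}}\sum_{j\ge0}2^{j/2}\,{\rm diam}\,A_j(v).$$
The infimum runs over increasing sequences of partitions ${\cal A}_j$ with $\#{\cal A}_0=1$ and $\#{\cal A}_j\le2^{2^j}$, and $A_j(v)$ is the cell of ${\cal A}_j$ that contains $v$. We use three facts.

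(a) In Euclidean space, $\gamma_2({\cal V},|\cdot|)\le C\,\EE\max_{v\in{\cal V}}\langle v,g\rangle$, where $g$ is standard Gaussian (\cite{Talagrand}, Theorem 2.1.1).

(b) Suppose that the sets ${\cal N}_j$, $j\ge j_0$, satisfy $\log\#{\cal N}_j\le C2^j$. Then
\begin{equation}\label{nets}
\gamma_2({\cal V},\|\cdot\|)\le C\Big(2^{j_0/2}\,{\rm diam}\,{\cal V}+\max_{v\in{\cal V}}\sum_{j\ge j_0}2^{j/2}\,{\rm dist}(v,{\cal N}_j)\Big).
\end{equation}
This is Theorem 1.3.5 of \cite{Talagrand}, after moving the points of ${\cal N}_j$ to nearest points of ${\cal V}$, shifting the index, and using singletons at the first levels.

(c) Suppose that $\EE\exp[s(Z_v-Z_{v'})]\le\exp[Cs^2\|v-v'\|^2]$ for all $s\in\R$ and $v,v'\in{\cal V}$. Then with probability at least $1-2e^{-u}$ (\cite{Vershynin}, Theorem 8.5.5),
\begin{equation}\label{chaining}
\max_{v,v'}|Z_v-Z_{v'}|\le C\big(\gamma_2({\cal V},\|\cdot\|)+\sqrt u\,{\rm diam}\,{\cal V}\big).
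\end{equation}

\section{Bounds for the symmetrized process}\label{bounds}

\subsection{Arbitrary designs}

\begin{theorem}\label{worst} Under Condition \ref{glm},
$$\EE\Big(\sup_{\theta\in\Theta_M(\theta^*)}|Y^\varepsilon(\theta,\theta^*)|\ \Big|\ {\bf X}\Big)\le CK_nM\min\bigg\{1,\sqrt{\frac{\sum_k\log(2p_k)}n}\bigg\},$$
and $\sum_k\log(2p_k)\le r\log(2p/r)$. Conversely, for all $n$, $M$ and $p\ge r$, there is a model satisfying Condition \ref{glm}, with i.i.d.\ observations and $\psi_{j,k}\in\{0,1\}$, in which
$$\EE\sup_{\theta\in\Theta_M(\theta^*)}|Y^\varepsilon(\theta,\theta^*)|\ge\frac MC\min\bigg\{1,\sqrt{\frac{r\log(2p/r)}n}\bigg\}.$$
\end{theorem}

{\bf Proof.} For the upper bound we condition on ${\bf X}$. The vector with entries $(\rho^c_\theta-\rho^c_{\theta^*})(X_i,i)$ has length at most $\sqrt nK_nM$, which gives the bound $K_nM$.

For a profile $\alpha$ one has $\|y\|_1\le\sqrt2\,(\sum_ky_k^2/\alpha_k)^{1/2}$. Apply (\ref{maurer}) in the coordinates $y_k/\sqrt{\alpha_k}$, and then the maximal inequality for sub-Gaussian variables in each block. For either sign,
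$$\EE\sup_{T_\alpha}\pm Y^\varepsilon\le2K_nM\sum_k\sqrt{\alpha_k}\sqrt{\frac{2\log(2p_k)}n}\le4K_nM\sqrt{\frac{\sum_k\log(2p_k)}n}.$$
By (\ref{deviation}), taking the maximum over the signs and the profiles adds at most $CK_nM\sqrt{r/n}$. This proves the upper bound. The bound on $\sum_k\log(2p_k)$ is Jensen's inequality.

For the lower bound take $\Theta=\R^p$, $\theta^*=0$, $c_{i,\theta}=0$ and all $p_k\ge\lfloor p/r\rfloor$. Put
$$b:=\big\lfloor\log_2(\lfloor p/r\rfloor+1)\big\rfloor,\qquad m:=\max\{1,\lfloor r/8\rfloor\}.$$
By the Varshamov--Gilbert bound there is a map $\chi:\{0,1\}^m\to\{0,1\}^r$, with $\chi(0)=0$, which sends distinct points to words at Hamming distance at least $r/4$. For each $a\le m$, the map $M\chi(\omega)/r\mapsto M\omega_a/4$ is $1$-Lipschitz for $\|\cdot\|_1$. Extend it to a $1$-Lipschitz function $\varphi_a$ on $\R^r$.

Let $X_i$ be uniform on the pairs $(l,a)\in\{1,\ldots,b\}\times\{1,\ldots,m\}$. In each block, let the first $2^b-1$ functions $\psi_{j,k}$ be the non-zero $\{0,1\}$-valued functions of $l$, and let the others vanish. The loss at $(l,a)$ is $\varphi_a$ applied to the vector of predictors.

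Given any $\omega^1,\ldots,\omega^b\in\{0,1\}^m$, we can make the vector of predictors at $(l,a)$ equal to $M\chi(\omega^l)/r$ for all $l$. This takes at most one coefficient $M/r$ per block. Writing $S_{l,a}:=\sum_i\varepsilon_i1\{X_i=(l,a)\}$, we get
$$\sup_{\Theta_M(0)}Y^\varepsilon\ge\frac M{4n}\sum_{l,a}\max\{S_{l,a},0\}.$$
With $\mu:=n/(bm)$, one has $\EE S_{l,a}^2=\mu$ and $\EE S_{l,a}^4\le\mu+3\mu^2$. H\"older's inequality gives $\EE|S_{l,a}|\ge\mu/\sqrt{1+3\mu}$. The expected supremum is therefore at least $M/(8\sqrt{1+3\mu})$. Finally, $bm\ge r\log(2p/r)/C$.
\qed

\subsection{Concentrated designs}

Write $\|f\|_\sg:=\inf\{s>0:\EE\exp[f^2/s^2]\le2\}$ for the sub-Gaussian norm. Condition \ref{design} implies $\EE\langle v,\zeta\rangle^2\le2|v|^2$. Hence, for $x>0$,
\begin{equation}\label{crude}
\EE\|V\zeta\|_1\le\sqrt2\sum_k|v_k|\le\sqrt{2r}\,|V|,\qquad
\PP\Big(\|V\zeta\|_1>\EE\|V\zeta\|_1+\sqrt2x\|V\|_\op\Big)\le e^{-x^2}.
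\end{equation}
For two matrices at distance $\sigma$ in operator norm, this only shows that the losses are within $C\sqrt r\sigma$ of each other. The next result removes the $\sqrt r$, using a number of centers that does not grow with $d$.

\begin{proposition}\label{entropy} Let $X$ be a random element, and let $\zeta=\zeta(X)$ be as in Condition \ref{design}. Let $\phi$ be measurable, with $\phi(x;\cdot)$ $1$-Lipschitz for $\|\cdot\|_1$ for every $x$, and put $f_V:=\phi(X;V\zeta)$. If $A$ is a finite set of $r\times d$ matrices with diameter at most $\sigma$ for $\|\cdot\|_\op$, then $\{f_V:V\in A\}$ has a $C\sigma$-net for $\|\cdot\|_\sg$ with at most $4e^{3t_r}$ elements.
\end{proposition}

The proof is in Section \ref{proofs}.

\begin{theorem}\label{contraction} (Multivariate contraction for concentrated designs) Assume Conditions \ref{glm} and \ref{design}, and let $T\subset\Theta$ be bounded and contain $\theta^*$. With $g_1,\ldots,g_r$ independent standard Gaussian vectors in $\R^d$, put
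$$w:=\EE\sup_{\theta\in T}\sum_k\langle v_k(\theta-\theta^*),g_k\rangle,\qquad w_k:=\EE\sup_{\theta\in T}\langle v_k(\theta-\theta^*),g_k\rangle,$$
and $R:=\sup_{\theta\in T}\sum_k|v_k(\theta-\theta^*)|$. Then for all $u>0$, with probability at least $1-2e^{-u}$,
$$\sup_{\theta\in T}|Y^\varepsilon(\theta,\theta^*)|\le\frac C{\sqrt n}\Big(\min\Big\{\sqrt\Lambda\,w,\ \log(er)\sum_kw_k\Big\}+R\sqrt{t_r+u}\Big).$$
The expected supremum obeys this bound with $u=0$. Both statements also hold for $Y$.
\end{theorem}

{\bf Proof.} We may take $T$ finite. Let ${\cal V}$ be the set of matrices with rows $v_k(\theta-\theta^*)$, $\theta\in T$. Let $I$ be uniform on $\{1,\ldots,n\}$ and independent of the data. We use Proposition \ref{entropy} with $X:=(I,X_I)$, $\zeta:=\zeta_I$ and $\phi(X;\cdot):=\phi_I(X_I;\cdot)$. Put ${\cal F}:=\{f_V:V\in{\cal V}\}$. By (\ref{crude}), its diameter for $\|\cdot\|_\sg$ is at most $CR$.

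Take partitions ${\cal A}_j$ that attain $\gamma_2({\cal V},\|\cdot\|_\op)$ up to a factor two. Let $j_0$ be the smallest integer with $2^{j_0}\ge t_r$. For $j\ge j_0$, apply Proposition \ref{entropy} to every cell of ${\cal A}_j$, and let ${\cal N}_j$ be the union of the nets. Then $\log\#{\cal N}_j\le C2^j$ and ${\rm dist}(f_V,{\cal N}_j)\le C\,{\rm diam}\,A_j(V)$. By (\ref{nets}),
\begin{equation}\label{transfer}
\gamma_2({\cal F},\|\cdot\|_\sg)\le C\big(\gamma_2({\cal V},\|\cdot\|_\op)+R\sqrt{t_r}\big).
\end{equation}

Let $f$ be the difference of two elements of ${\cal F}$. By symmetrization and the inequality between geometric and arithmetic means, the moment generating functions of $\sum_i\varepsilon_if(i,X_i)$ and of $\sum_i(f(i,X_i)-\EE f(i,X_i))$ at $s$ are at most
$$\prod_i\EE\cosh(2sf(i,X_i))\le\big(\EE\cosh(2sf(X))\big)^n\le\exp\big[Cns^2\|f\|_\sg^2\big].$$
So (\ref{chaining}) applies to $\sqrt nY^\varepsilon$ and to $\sqrt nY$, indexed by ${\cal F}$. Both vanish at $\theta^*$.

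It remains to bound $\gamma_2({\cal V},\|\cdot\|_\op)$ in (\ref{transfer}). On the span of ${\cal V}$ one has $\|\cdot\|_\op\le\sqrt\Lambda\,|\cdot|$, so fact (a) gives the bound $C\sqrt\Lambda\,w$. Theorem \ref{rows} below gives the bound $C(\log(er)\sum_kw_k+r^2R)$, and $r^2\le\sqrt{t_r}$. The bound in expectation follows by integrating over $u$.
\qed

\begin{theorem}\label{ball} Assume Conditions \ref{glm} and \ref{design}, and let
$$T:=\Big\{\theta\in\Theta_M(\theta^*):\ \sum_k|v_k(\theta-\theta^*)|\le R\Big\}.$$
For all $u>0$, with probability at least $1-2e^{-u}$,
$$\sup_{\theta\in T}|Y^\varepsilon(\theta,\theta^*)|\le C\kappa KM\sqrt{\frac{\log(2p)}n}+CR\sqrt{\frac{t_r+u}n}.$$
In particular (\ref{new}) holds. The same is true for $Y$.
\end{theorem}

{\bf Proof.} By the duality of $\ell_1$ and $\ell_\infty$, the set $T$ has $w\le KM\sqrt{2\log(2p)}$. Theorem \ref{contraction} then gives the bound with $\sqrt\Lambda$.

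For a profile $\alpha$, the set $T\cap T_\alpha$ has $w_k\le\alpha_kKM\sqrt{2\log(2p)}$. Apply Theorem \ref{contraction} to each of these sets, with $u+r\log4\le u+2t_r$ in place of $u$. A union bound gives the bound with $\log(er)$.
\qed

\begin{remark}\label{needed} Neither the design condition nor the second term can be dropped. For the first claim, fix a large $r$ in the example of Theorem \ref{worst}, and let $p\to\infty$ with $n\ge r\log(2p)$. Then no bound of the form (\ref{new}) holds with a factor $o(\sqrt r)$, whatever function of $r$ is put in the second term. For the second claim, take $p=r\le n$ in that example. The design is then constant and satisfies Condition \ref{design} with $K=1$, while the expected supremum is of order $M\sqrt{r/n}$. With $R=M$, the coefficient of $R/\sqrt n$ must thus be at least of order $\sqrt r$ for large $r$.
\end{remark}

\subsection{The size of the remainder}

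\begin{lemma}\label{marginals} Under Condition \ref{design}, the following bounds hold.

(i) In all cases, $h_r\le(Cr)^r$.

(ii) If $\zeta$ is Gaussian, then $h_r\le Cr^2\log(er)$, so $t_r\le Cr^4\log^2(er)$.

(iii) If the non-constant coordinates of $\zeta-\EE\zeta$ are i.i.d., then $h_r\le Cr^6\log(er)$, so $t_r\le Cr^7\log(er)$.
\end{lemma}

{\bf Proof.} Let $\|V\|_\op\le1$. In each case we approximate the law of $V\zeta$ within distance $1/2$ by a member of a finite family.

(i) Since $\EE\|V\zeta\|_1^2\le2r$, replacing $V\zeta$ by zero when $\|V\zeta\|_1>16r$ costs at most $1/8$. Moving to a $(1/8)$-net of the $\ell_1$-ball of radius $16r$, which has $N\le(257r)^r$ points, costs $1/8$. Rounding the probabilities to multiples of $1/(256rN)$ costs another $1/8$. At most $(256rN+1)^N$ laws remain.

(ii) The vector $V\zeta$ has the law of $b+Sg$, where $g$ is standard Gaussian in $\R^r$, $\|b\|_1\le1$, and $S$ is an $r\times r$ matrix with $|S|\le1$. Two such laws are within $\|b-b'\|_1+\sqrt r|S-S'|$ of each other. Now take nets for $b$ and $S$.

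(iii) Write $V\zeta=b+\sum_lx_l\eta_l$, where the $\eta_l$ are centered and i.i.d., $\EE|\eta_l|^3\le C$ and $\sum_l|x_l|^2\le1$. Convolving a $1$-Lipschitz test function with the law of $g/(32r)$ changes it by at most $1/32$. The third derivative of the result in direction $x$ is at most $Cr^2\|x\|_1|x|^2$ in absolute value.

Let $c$ be a small universal constant. For all $l$ with $\|x_l\|_1\le c/r^2$, replace $\eta_l$ by a Gaussian variable with the same variance. By Lindeberg's argument this moves the law by at most $1/8$. The other columns have $|x_l|\ge cr^{-5/2}$, so there are at most $Cr^5$ of them. The new law is determined by these columns, by $b$, and by a matrix $S$ as in (ii). These are at most $Cr^6$ numbers in $[-1,1]$. Rounding them to accuracy $r^{-6}/C$, for $C$ large, moves the law by at most $1/8$.
\qed

\section{The geometry of the operator norm}\label{geometry}

An approximation error is much larger in operator norm than in Frobenius norm only if many of its rows are aligned. In that case a few rows suffice to recover what they have in common. The next lemma makes this precise, with a cost $b_i$ attached to each vector.

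\begin{lemma}\label{barrier} Let $y_1,\ldots,y_N$ be vectors in a Euclidean space, and let $b_1,\ldots,b_N$ and $z_0$ be positive. There is a set $J\subset\{1,\ldots,N\}$ such that
$$\sum_{i\in J}b_i\le2z_0\sum_{i=1}^Nb_i|y_i|^2$$
and, with $\Pi$ the orthogonal projection on the span of $\{y_i:i\in J\}$,
$$\Big|({\rm Id}-\Pi)\sum_i\beta_iy_i\Big|^2\le|\beta|^2/z_0\quad\mbox{for all }\beta\in\R^N.$$
\end{lemma}

{\bf Proof.} We may assume that the $y_i$ are linearly independent. Indeed, replacing $y_i$ by $(y_i,\epsilon e_i)$, with $e_i$ the unit vectors of $\R^N$, can only increase the distances to be bounded. One then lets $\epsilon\to0$ along a sequence on which $J$ is constant.

Let $Q$ be the inverse of the Gram matrix, and let $Q_I$ be its principal submatrix on $I$. By the Schur complement formula, $Q_I^{-1}$ is the Gram matrix of the vectors $({\rm Id}-\Pi)y_i$, $i\in I$, for $J=I^c$. Consider the pairs $(I,z)$ with $0\le z\le z_0$ and $Q_I-z\,{\rm Id}$ positive definite, where $I$ may be empty. Put $B:=(Q_I-z\,{\rm Id})^{-1}$ and
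$$\Phi(I,z):=\sum_{i\notin I}b_i+(2z_0-z)\sum_{i\in I}b_iB_{ii}.$$
The minimum of $\Phi$ is attained, because $\Phi\to\infty$ when $z$ approaches the smallest eigenvalue of $Q_I$. Take a minimizer with $I$ as small as possible.

Suppose that $I\ne\emptyset$ and $z<z_0$. The derivative in $z$ is then non-negative:
$$(2z_0-z)\sum_{i,k\in I}b_iB_{ik}^2\ge\sum_{i\in I}b_iB_{ii}.$$
Removing $k$ from $I$ changes $B_{ii}$ into $B_{ii}-B_{ik}^2/B_{kk}$, and must strictly increase $\Phi$. Therefore
$$b_kB_{kk}>(2z_0-z)\sum_{i\in I}b_iB_{ik}^2.$$
Summing over $k\in I$ gives a contradiction.

So $I=\emptyset$ or $z=z_0$. In both cases $J:=I^c$ has the second property. The first follows from $\sum_{i\in J}b_i\le\Phi(I,z)\le\Phi(\{1,\ldots,N\},0)$.
\qed

\begin{theorem}\label{rows} Let ${\cal V}$ be a finite set of $r\times d$ matrices with $\|V\|_\op\le R$ for all $V\in{\cal V}$. Put $\omega:=\sum_k\EE\max_{V\in{\cal V}}\langle v_k,g\rangle$, where $v_k$ is the $k$-th row of $V$ and $g$ is standard Gaussian. Then
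$$\gamma_2({\cal V},\|\cdot\|_\op)\le C\big(\log(er)\,\omega+r^2R\big).$$
\end{theorem}

{\bf Proof.} Apply fact (a) to each row. This gives approximations $\pi_{k,l}=\pi_{k,l}(v_k)$, $l\ge0$, that take at most $2^{2^l}$ values and satisfy, for every $V\in{\cal V}$,
\begin{equation}\label{rowchain}
\sum_k\sum_{l\ge0}2^{l/2}|v_k-\pi_{k,l}|\le C\omega.
\end{equation}
For $l\ge1$ put $x_{k,l}:=\pi_{k,l}-\pi_{k,l-1}$ and $c_{k,l}:=2^{l/2}|x_{k,l}|$. Then $\sum_{k,l}c_{k,l}\le C\omega$.

Let $s:=1+\lceil\log_2r\rceil$ and $j_0:=4s$. Fix $j\ge j_0$ and $V\in{\cal V}$, and write
$$v_k=\pi_{k,j-s}+v_k'+(v_k-\pi_{k,j}),\qquad v_k':=\sum_{j-s<l\le j}x_{k,l}.$$
Let $V'$ have rows $v_k'$, and put $S_j:=\sum_k\sum_{j-s<l\le j}c_{k,l}$.

If $S_j>0$, apply Lemma \ref{barrier} to the non-zero terms with $j-s<l\le j$, taking
$$y_{k,l}:=x_{k,l}/\sqrt{c_{k,l}},\qquad b_{k,l}:=2^l,\qquad z_0:=2^j/S_j.$$
Since $b_{k,l}|y_{k,l}|^2=c_{k,l}$, the selected set has $\sum_{(k,l)\in J}2^l\le2^{j+1}$. Taking $\beta_{k,l}=\sigma_k\sqrt{c_{k,l}}$ with arbitrary signs $\sigma_k$ gives
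$$\|V'-V'\Pi\|_\op\le2^{-j/2}S_j.$$
If $S_j=0$, the same holds with $J=\emptyset$.

The matrix $V'\Pi$ has operator norm at most $C\omega$. It lies in a space of dimension at most $r^2s$, which is determined by the selected vectors. In each such space fix a $2^{-j}\omega$-net of the ball of radius $C\omega$, with at most $\exp[Cr^2sj]$ points. We approximate $V$ by the matrix with rows $\pi_{k,j-s}$ plus the net point nearest to $V'\Pi$.

Let ${\cal N}_j$ be the set of all these approximations. There are at most $2^{r2^{j-s}}\le2^{2^j}$ choices for $(\pi_{k,j-s})_k$, and at most $2^{rs}$ for $J$. Given $J$, there are at most $\prod_{(k,l)\in J}2^{2^{l+1}}\le2^{2^{j+2}}$ choices for the selected vectors. Also $r^2sj\le2^{3j/4}j\le C2^j$. Hence $\log\#{\cal N}_j\le C2^j$, and
$$2^{j/2}\,{\rm dist}(V,{\cal N}_j)\le S_j+2^{-j/2}\omega+2^{j/2}\sum_k|v_k-\pi_{k,j}|.$$
Each $c_{k,l}$ occurs in at most $s$ of the sums $S_j$. By (\ref{rowchain}), the sum over $j\ge j_0$ is therefore at most $Cs\omega$. Now use (\ref{nets}) and $2^{j_0/2}\le16r^2$.
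\qed

\section{Concluding remarks}\label{conclusion}

Under the extended GLM condition alone, Theorem \ref{worst} determines the worst-case order of the symmetrized process for all $n$, $p$ and $r$. The factor $\sqrt r$ there is attained by a design that confines the predictors to an error-correcting code. Concentration of the design limits such behavior to a part of the class whose entropy does not grow with the dimension. The tuning parameter then depends at most logarithmically on $r$.

Two questions remain open. We do not know whether the factor $\log(er)$ is needed when $\Lambda$ is large. We also do not know the best remainder. For Gaussian designs, Remark \ref{needed} and Lemma \ref{marginals} place the coefficient of $R/\sqrt n$ between $\sqrt r$ and $r^2\log(er)$, up to constants. For general concentrated designs our bound on it is not polynomial in $r$.

\section{Proofs of Proposition \ref{entropy} and Theorem \ref{oracle}}\label{proofs}

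In this section $t:=t_r$ and $h:=h_r$. We first extract from any set of matrices a large subset that is thin in every direction.

\begin{lemma}\label{selection} Let $A$ be a finite non-empty set of matrices with diameter at most one for $\|\cdot\|_\op$. There are a set $D\subset A$ with $\#D\ge e^{-3t}\#A$ and a matrix $V_0$ such that:

(i) $\|V-V_0\|_\op\le1$ for all $V\in D$;

(ii) the laws of $(V-V_0)\zeta$, $V\in D$, have Wasserstein diameter at most $7$;

(iii) if $V$ is uniform on $D$, then $\PP(\langle\Xi,V-V_0\rangle\ge x)\le e^{-tx^2/2}$ for all $x>0$ and all matrices $\Xi$ with $|\Xi|=1$.
\end{lemma}

{\bf Proof.} For non-empty $B\subset A$, let $\varrho(B)\le1$ and $c(B)$ be the radius and the center of the smallest Frobenius ball containing $B$. The center lies in the convex hull of $B$, so $\|V-c(B)\|_\op\le1$ for all $V\in A$.

We make three choices. Let $B_1$ maximize $\log\#B-t\varrho(B)^2$ over $B\subset A$. Comparison with $A$ gives $\#B_1\ge e^{-t}\#A$. By Definition \ref{tr}, there is a set $B_2\subset B_1$ with $\#B_2\ge e^{-h}\#B_1$ on which the laws of $(V-c(B_1))\zeta$ have diameter at most one. Let $D$ maximize $\log\#B-\frac t2\varrho(B)^2$ over $B\subset B_2$, and put $V_0:=c(D)$. Then (i) holds.

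The points of $D$ with $\langle\Xi,V-V_0\rangle\ge x$ satisfy $|V-V_0-x\Xi|^2\le\varrho(D)^2-x^2$. The maximality of $D$ therefore gives (iii).

Put $\beta:=\log(\#B_1/\#D)$ and $\gamma:=\varrho(B_1)^2-\varrho(D)^2$. The maximality of $B_1$ gives $t\gamma\le\beta$. Comparing $D$ with $B_2$ gives $\beta\le h+t\gamma/2$. Hence $\beta\le2h$ and $\gamma\le2h/t\le2/r$. In particular, $\#D\ge e^{-t-2h}\#A\ge e^{-3t}\#A$.

The parallelogram identity, applied at the midpoint of $V_0$ and $c(B_1)$, shows that
$$\varrho(D)^2\le\tfrac12\varrho(B_1)^2+\tfrac12\varrho(D)^2-\tfrac14|V_0-c(B_1)|^2.$$
So $|V_0-c(B_1)|^2\le2\gamma\le4/r$. By (\ref{crude}), $\EE\|(V_0-c(B_1))\zeta\|_1\le3$, and (ii) follows.
\qed

On such a subset, the centered vector of predictors is almost independent of the observation, once a little noise is added.

\begin{lemma}\label{decoupling} Let $X$ and $\zeta$ be as in Proposition \ref{entropy}, and let $D$ and $V_0$ be as in Lemma \ref{selection}. Let $V$ be uniform on $D$ and $\xi\sim{\cal N}(0,r^{-2}{\rm Id}_r)$, with $X$, $V$ and $\xi$ independent. Put $W:=V-V_0$ and $U:=W\zeta+\xi$. Let $U'$ have the law of $U$ and be independent of $X$. Then for every measurable set ${\cal G}$,
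$$\PP((X,U)\in{\cal G})\le C\,\PP((X,U')\in{\cal G})^{1/2}+Ce^{-r}.$$
\end{lemma}

{\bf Proof.} Given $X$, the vector $U$ has density $q(\cdot\,|\,\zeta)$, where
$$q(y\,|\,z)=\Big(\frac r{\sqrt{2\pi}}\Big)^re^{-F(y,z)},\qquad F(y,z):=-\log\EE\exp\big[-r^2|y-Wz|^2/2\big].$$
We bound the derivative of $F$ with respect to $z$ in a unit direction $a\in\R^d$. By Lemma \ref{selection}(iii) and a $(1/2)$-net of the unit sphere of $\R^r$, one has $\PP(|Wa|\ge x)\le5^re^{-tx^2/8}$. Integration gives
\begin{equation}\label{thin}
\EE\exp\big[t|Wa|^2/16\big]\le6^r.
\end{equation}
Fix $y$ and $z$. Let $\tilde\EE$ denote expectation under the law of $W$ tilted by $\exp[-r^2|y-Wz|^2/2]$. Let ${\rm KL}$ be the relative entropy of the tilted law with respect to the original one. Then
$$F={\rm KL}+\frac{r^2}2\tilde\EE|y-Wz|^2,$$
and both terms are non-negative. The variational formula for relative entropy and (\ref{thin}) give $\tilde\EE|Wa|^2\le16({\rm KL}+2r)/t$. By the Cauchy--Schwarz inequality,
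\begin{equation}\label{gradient}
|\partial_aF|=r^2\big|\tilde\EE\langle y-Wz,Wa\rangle\big|\le r\sqrt{2F}\sqrt{\frac{16(F+2r)}t}\le\frac{6r(F+2r)}{\sqrt t}.
\end{equation}

Gaussian concentration gives
\begin{equation}\label{noise}
\PP(\|\xi\|_1>1+\sqrt2x)\le e^{-x^2},\qquad x>0.
\end{equation}
Together with (\ref{crude}), this shows that $U$ lies in the cube ${\cal Y}:=[-6\sqrt r,6\sqrt r]^r$ with probability at least $1-2e^{-r}$. Put $q_0:=e^{-r}/{\rm vol}({\cal Y})$ and $\tilde q:=\max\{q,q_0\}$.

Where $q\ge q_0$, one has $F\le Cr\log(er)$. By (\ref{gradient}), for each $y$ the function $z\mapsto\log\tilde q(y\,|\,z)$ is thus Lipschitz with constant $Cr^2\log(er)/\sqrt t\le C$. Condition \ref{design} and Jensen's inequality now give
$$\EE\,\tilde q(y\,|\,\zeta)^2\le C\exp\big[2\,\EE\log\tilde q(y\,|\,\zeta)\big]\le C(\bar q(y)+q_0)^2,$$
where $\bar q(y):=\EE\,q(y\,|\,\zeta)$ is the density of $U'$. By the Cauchy--Schwarz inequality,
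\begin{align*}
\PP\big((X,U)\in{\cal G},\ U\in{\cal Y}\big)&=\int_{\cal Y}\EE\big[1_{\cal G}(X,y)\,q(y\,|\,\zeta)\big]\,dy\\
&\le C\int_{\cal Y}\PP((X,y)\in{\cal G})^{1/2}(\bar q(y)+q_0)\,dy\\
&\le C\,\PP((X,U')\in{\cal G})^{1/2}+Ce^{-r}.
\end{align*}
Adding $\PP(U\notin{\cal Y})$ completes the proof.
\qed

{\bf Proof of Proposition \ref{entropy}.} The case $\sigma=0$ is trivial, and otherwise we may rescale to $\sigma=1$. We show that, for a universal constant $C_1$, every $A'\subset A$ with $\#A'\ge4e^{3t}$ contains two distinct matrices $V,\tilde V$ with $\|f_V-f_{\tilde V}\|_\sg\le C_1$. A maximal subset with mutual distances greater than $C_1$ is then the required net.

Apply Lemma \ref{selection} to $A'$, so that $\#D\ge4$, and keep the notation of Lemma \ref{decoupling}. Write $U'=W'\zeta'+\xi'$, with independent copies of $W$, $\zeta$ and $\xi$. Fix $V_1\in D$ and define
$$m(X):=\EE\big[\phi(X;V_0\zeta+(V_1-V_0)\zeta')\ \big|\ X\big].$$
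Given $X$ and $W'$, the variable $\phi(X;V_0\zeta+W'\zeta')$ is a $1$-Lipschitz function of $\zeta'$, by Lemma \ref{selection}(i). Its conditional mean is within $7$ of $m(X)$, by Lemma \ref{selection}(ii). Condition \ref{design} and (\ref{noise}) therefore give, for $x\ge1$,
$$\PP\big(|\phi(X;V_0\zeta+U')-m(X)|>Cx\big)\le3e^{-2x^2}.$$
Lemma \ref{decoupling} lets us pass from $U'$ to $U$. Since $|\phi(X;V_0\zeta+U)-f_V|\le\|\xi\|_1$, we obtain for $1\le x\le\sqrt r$
\begin{equation}\label{tail}
\PP\big(|f_V-m(X)|>Cx\big)\le Ce^{-x^2}.
\end{equation}
Here the probability is over both $V$ and $X$. For $x>\sqrt r$, inequality (\ref{tail}) follows directly from (\ref{crude}), because $|f_V-m(X)|\le\|W\zeta\|_1+\sqrt{2r}$.

Integrating (\ref{tail}), we find a universal constant $C_2$ with
$$\frac1{\#D}\sum_{V\in D}\EE\exp\big[(f_V-m(X))^2/C_2^2\big]\le2.$$
At least half of the terms, and so at least two, are at most $4$. For these $V$, Jensen's inequality gives $\|f_V-m\|_\sg\le\sqrt2C_2$. We may thus take $C_1=3C_2$.
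\qed

{\bf Proof of Theorem \ref{oracle}.} Given Theorem \ref{ball}, the argument is the usual one, as in \cite{vdG}. Put $N(\Delta):=\lambda_0\|\Delta\|_1+\delta\tau(\Delta)$. If $N(\theta-\theta^0)\le s$, then $\theta$ lies in the set of Theorem \ref{ball} with $\theta^*=\theta^0$, $M=s/\lambda_0$ and $R=\sqrt rs/\delta$. Let $C_0$ be four times the constant of that theorem. Then, with probability at least $1-2e^{-u}$, we have $|Y(\theta,\theta^0)|\le s/2$ for all such $\theta$.

Use this for $s=2^j\lambda_0^2$, $j=0,\ldots,J$. Since $\tau\le K\|\cdot\|_1$, the last of these sets is all of $\Theta$. With the stated probability, therefore,
$$|Y(\theta,\theta^0)|\le N(\theta-\theta^0)+\lambda_0^2\quad\mbox{for all }\theta\in\Theta.$$

On this event put $\Delta:=\hat\theta-\theta^0$ and $\eta:=\delta\tau(\Delta)+\lambda_0^2$. The definition of $\hat\theta$ gives
$${\cal E}(\hat\theta)+\lambda\|\hat\theta\|_1\le\frac\lambda2\|\Delta\|_1+\eta+\lambda\|\theta^0\|_1,$$
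and hence
\begin{equation}\label{basic}
{\cal E}(\hat\theta)+\frac\lambda2\|\Delta_{S_0^c}\|_1\le\frac{3\lambda}2\|\Delta_{S_0}\|_1+\eta.
\end{equation}
If $\lambda\|\Delta_{S_0}\|_1\ge2\eta$, then (\ref{basic}) implies $\|\Delta_{S_0^c}\|_1\le4\|\Delta_{S_0}\|_1$. So in all cases $\lambda\|\Delta_{S_0}\|_1\le\lambda\Gamma\tau(\Delta)+2\eta$. Add $\frac\lambda2\|\Delta_{S_0}\|_1$ to both sides of (\ref{basic}) and multiply by two:
\begin{align*}
2{\cal E}(\hat\theta)+\lambda\|\Delta\|_1&\le(4\lambda\Gamma+10\delta)\tau(\Delta)+10\lambda_0^2\\
&\le G(\tau(\Delta))+H(4\lambda\Gamma+10\delta)+10\lambda_0^2.
\end{align*}
Condition \ref{margin} completes the proof.
\qed

\begin{thebibliography}{99}

\bibitem[Austin(2018)]{Austin} T.~Austin. Measure concentration and the weak Pinsker property. {\it Publ. Math. IH\'ES}, 128, 2018.

\bibitem[Batson et~al.(2012)]{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.}, 41, 2012.

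\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. {\it Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chi(2010)]{Chi} Z.~Chi. Stochastic Lipschitz continuity for high dimensional Lasso with multiple linear covariate structures or hidden linear covariates. arXiv:1011.1384, 2010.

\bibitem[Cortes et~al.(2016)]{Cortes} C.~Cortes, V.~Kuznetsov, M.~Mohri and S.~Yang. Structured prediction theory based on factor graph complexity. arXiv:1605.06443, 2016.

\bibitem[Diaconis and Freedman(1984)]{DF} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. {\it Ann. Statist.}, 12, 1984.

\bibitem[Eldan(2018)]{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530, 2018.

\bibitem[Ledoux(2001)]{Ledoux} M.~Ledoux. {\it The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

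\bibitem[Maurer(2016)]{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In {\it Algorithmic Learning Theory}, 2016. arXiv:1605.00251.

\bibitem[Schliserman and Koren(2024)]{SK} M.~Schliserman and T.~Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274, 2024.

\bibitem[Spielman and Srivastava(2012)]{SS} D.~Spielman and N.~Srivastava. An elementary proof of the restricted invertibility theorem. {\it Israel J. Math.}, 190, 2012.

\bibitem[Sudakov(1978)]{Sudakov} V.~N.~Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. {\it Dokl. Akad. Nauk SSSR}, 243, 1978.

\bibitem[Talagrand(2005)]{Talagrand} M.~Talagrand. {\it The Generic Chaining}. Springer, 2005.

\bibitem[van de Geer(2012)]{vdG} S.~van de Geer. Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703, 2012.

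\bibitem[Vershynin(2018)]{Vershynin} R.~Vershynin. {\it High-Dimensional Probability}. Cambridge University Press, first edition, 2018.

\end{thebibliography}

\end{document}
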